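# The Radius of the Maximum Likelihood Set for Overlapping Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Likelihood Set (MLS) of Jedynak and Khudanpur consists of the probability mass functions under which the observed counts are the most probable ones. For $n$ independent draws from one distribution on $k$ letters, it lies within $\ell_1$ distance $2(k-1)/n$ of the empirical distribution. We determine how far the rate $k/n$ can be improved when the same principle is applied to the counts of $J$ possibly overlapping sets of letters, as in maximum entropy estimation.

Let $r$ be the largest number of pairs of letters such that, when one letter is taken from each pair, the $J$ counts reveal all the choices. Consider any family of nonempty proper subsets, any set in the family, and any $n$. We prove that the largest gap occurring in an MLS between the probability of that set and its observed frequency is $\min(1,r/n)$, up to absolute constants. In particular, $k$ cannot be replaced by $J$: the worst case over $J$ sets has order $\min(1,J\ln(2J)/n)$. The upper bound rests on an inequality for random walks: quadrupling the number of steps lowers the largest point probability by a factor of at most $e^{O(r)}$.

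## 1 Introduction

Let $X_1,\dots,X_n$ be independent letters from $\{1,\dots,k\}$ with a common, unknown probability mass function (pmf) $p$. When $k$ is large, one often records only how many observations fall in each of some sets $A_1,\dots,A_J$. In language modeling, these may be the words with a given suffix or part of speech. Such sets overlap, and $J$ may be far smaller than $k$.

Jedynak and Khudanpur (2005) proposed to admit a pmf as an estimate when it makes the observed counts at least as probable as any others. They studied the counts of single letters, and showed that every admitted pmf is within $O(k/n)$ of the observed frequencies. We apply their principle to the counts of $A_1,\dots,A_J$ and ask how much smaller the distance becomes.

Counting parameters suggests the answer $J/n$. We show that this is false. The correct answer, for each family of sets separately and up to absolute constants, is $\min(1,r/n)$, where $r$ is the combinatorial quantity described in the abstract. It never exceeds $k-1$, but it can be of order $J\ln J$.

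We first recall the work on which this builds. Proofs are collected in the Appendix.

### 1.1 The MLS of a Type

Write $\hat p$ for the empirical distribution, or type, of the sample. Jedynak and Khudanpur show that $p$ belongs to their MLS as soon as changing a single observation cannot produce a more probable type. They deduce that

$$\|p-\hat p\|_1\le \frac{2(k-1)}{n}. \tag{1}$$

These are statements about the mode of a multinomial distribution, whose description goes back to Finucan (1964). Elezović (2026) gives the sharp coordinatewise bounds. The arguments use the product form of the multinomial probabilities. That form is lost when sets overlap, and Section 2.2 shows that single changes then no longer suffice.

### 1.2 Maximum Entropy with Interval Constraints

One purpose of the MLS was to supply a principled relaxation of the constraints in maximum entropy estimation, where one often imposes

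$$a_j\le p(A_j)\le b_j,\qquad j=1,\dots,J \tag{2}$$

(Kazama and Tsujii, 2003). Dudík, Phillips and Schapire (2007) use widths of order $\sqrt{\ln(2J)/n}$, so that the true pmf satisfies (2) with high probability. The MLS is not a confidence set and leads to a different scale. In Section 2.1 we find how wide intervals centered at the observed frequencies must be in order to contain it, whatever the counts.

### 1.3 Means, Modes and Conditional Laws

Our question is equivalent to bounding the distance between the mean and a mode of a sum of independent, identically distributed vectors in $\{0,1\}^J$. For sums of Bernoulli variables, Darroch (1964) shows that this distance is less than one. Hall (1980) obtains limit theorems for modes on the line.

For overlapping sets, a mode has probability at least $(n+1)^{-J}$. Hoeffding's inequality therefore bounds the gap between probability and frequency by $\sqrt{J\ln(n+1)/(2n)}$. We know of no published bound of order $1/n$ that is uniform in $p$ and covers arbitrary overlaps.

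We will compare $p$ with the law of one observation given the counts. Such laws are the subject of conditional limit theorems (Csiszár, 1984; Diaconis and Freedman, 1988). We borrow the use of the chain rule for relative entropy from this literature and from proofs of finite de Finetti theorems (Berta, Gavalakis and Kontoyiannis, 2024). Passing from relative entropy to $\ell_1$ distance normally costs a square root. Section 3 shows how conditioning on a mode avoids that loss.

### 1.4 Dissociated Sets and Concentration Functions

A list of vectors is *dissociated* if its subset sums are all distinct. Dissociated subsets of $\{0,1\}^J$ of size of order $J\ln J$ are known from coin weighing (Erdős and Rényi, 1963; see also Lev and Yuster, 2011). Tao and Vu (2009) use a greedy choice of dissociated vectors to study the largest point probability of a random sum.

Our upper bound combines a greedy choice of this kind with Fourier comparisons in the manner of Halász (1977), and with an inequality for Gaussians on lattices due to Regev and Stephens-Davidowitz (2017). Its central step, Lemma 4, is modeled on the theorem of Foster (1949) that the effective resistances of the edges of a graph sum to its rank. Here $r$ plays the role of the rank.

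## 2 The Maximum Likelihood Set of Overlapping Counts

Throughout, $A_1,\dots,A_J$ are nonempty proper subsets of $\{1,\dots,k\}$. Put

$$\phi(i)=\big(\mathbf 1(i\in A_1),\dots,\mathbf 1(i\in A_J)\big),\qquad T_m=\sum_{l=1}^m\phi(X_l).$$

Let $f_m$ be the pmf of $T_m$ under $p$, with $T_0=0$, and let $F_m=\max_t f_m(t)$. Convolution cannot increase a maximum, so $F_m$ is nonincreasing in $m$. The MLS of the count vector $t$ is

$$\mathcal M(t)=\{p:\ f_n(t)=F_n\}. \tag{3}$$

When the $A_j$ are all the singletons, this is the original definition. Every $p$ lies in some $\mathcal M(t)$, though we do not claim that every $\mathcal M(t)$ is nonempty. The *radius* of the MLS along $A_j$ is

$$\rho_j(n)=\sup_t\ \sup_{p\in\mathcal M(t)}\Big|p(A_j)-\frac{t_j}{n}\Big|. \tag{4}$$

### 2.1 Characterization of the Radius

Let

$$B=\{\phi(i)-\phi(i'):\ 1\le i,i'\le k\},$$

and let $r$ be the greatest length of a dissociated list of elements of $B$. This agrees with the description by pairs of letters in the abstract. We have $1\le r\le k-1$. Indeed, any $k$ pairs, viewed as edges of a multigraph on the letters, contain a cycle, and a cycle gives a relation with coefficients $\pm1$.

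**Proposition 1.** *There is an absolute constant $C$ such that, for every family of nonempty proper subsets $A_1,\dots,A_J$, every $j$ and every $n\ge1$,*

$$\frac1{500}\min\Big(1,\frac rn\Big)\ \le\ \rho_j(n)\ \le\ C\min\Big(1,\frac rn\Big). \tag{5}$$

The lower bound holds for each family and each of its sets. Thus all $J$ radii have the same order, regardless of the sizes of the sets. Our proof gives $C=10^8$, which we have not tried to reduce.

### 2.2 Examples

If the sets partition the alphabet, the dissociated lists correspond to forests on $J$ vertices, so $r=J-1$. Proposition 1 then recovers the order of (1).

The next example shows the effect of overlap with an explicit constant. Take as letters the zero vector and all vectors of $\{0,1\}^J$ with first coordinate $1$. Let $A_j$ consist of the letters whose $j$-th coordinate is $1$. For $\lambda\ge0$, let $p_\lambda$ give mass $n/(n+\lambda)$ to the zero letter and spread the rest evenly over the others. Then $p_\lambda(A_1)=\lambda/(n+\lambda)$.

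**Proposition 2.** *Fix $0<\varepsilon<1/2$. For all sufficiently large $J$ and all $n\ge1$,*

$$p_\lambda\in\mathcal M(0)\qquad\text{whenever}\qquad 0\le\lambda\le\big(\tfrac12-\varepsilon\big)J\ln J. \tag{6}$$

*Moreover, under $p_\lambda$, the count vector $0$ is at least as probable as every count vector obtained from it by changing one observation if and only if $\lambda\le2^{J-1}$.*

For large $n$, seeing none of the sets can therefore be the most probable outcome even though $A_1$ is expected about $\frac12J\ln J$ times. Since $p_0$ also lies in $\mathcal M(0)$, recentering the interval in (2) cannot remove the logarithm.

The last assertion concerns the single-change inequalities of Section 1.1. They admit gaps of order $2^J/n$ for large $n$, which by the next proposition is exponentially more than the true radius.

**Proposition 3.** *Let $1\le w\le J$. If each letter belongs to at most $w$ of the sets, then $r\le2J\log_2(6w)$. For every such $J$ and $w$, some alphabet and family with this property have $r\ge cJ\ln(2w)$, where $c>0$ is absolute. Hence the largest radius over these alphabets and families is, up to absolute constants,*

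$$\min\Big(1,\frac{J\ln(2w)}{n}\Big). \tag{7}$$

Taking $w=J$ gives the worst case over all families of $J$ sets.

## 3 Distance from the Conditional Type

The upper bound in (5) comes from a statement about the whole pmf. As the type is no longer observed, we replace it by its conditional expectation

$$\tilde p=E_p[\,\hat p\mid T_n=t\,],\qquad\text{that is,}\qquad \tilde p_i=p_i\,\frac{f_{n-1}(t-\phi(i))}{f_n(t)}. \tag{8}$$

This pmf matches the counts exactly: $\tilde p(A_j)=t_j/n$ for every $j$. The next two propositions hold for any nonconstant map $\phi:\{1,\dots,k\}\to\mathbb Z^J$, with $r$ defined as above.

**Proposition 4.** *For every $n\ge1$ and every $p\in\mathcal M(t)$,*

$$\|p-\tilde p\|_1\le\frac{32}{n}\,\ln\frac{F_{\lfloor n/4\rfloor}}{F_n}. \tag{9}$$

**Proposition 5.** *There is an absolute constant $C_0$ such that, for every $p$ and every $n\ge1$,*

$$F_{\lfloor n/4\rfloor}\le e^{C_0r}F_n. \tag{10}$$

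Together they give the extension of (1):

$$\|p-\tilde p\|_1\le\frac{32\,C_0\,r}{n}\qquad\text{for all }p\in\mathcal M(t). \tag{11}$$

For every family of sets and every $n\ge r$, the lower bound in (5) shows that the order of (11) is attained. Through (9), it also shows that the exponent in (10) has the best possible order for that family.

### 3.1 Consequences for Selecting an Estimate

Fix a reference pmf $q$ and consider the maximum entropy family

$$p_i\propto q_i\exp\Big\{\sum_{j=1}^J\theta_j\mathbf 1(i\in A_j)\Big\}.$$

The counts are sufficient for $\theta$, so $\tilde p$ is the same for all members of the family. By (11), any two members lying in $\mathcal M(t)$ are within $O(r/n)$ of each other in $\ell_1$. This bounds the influence of any rule for choosing among them. The bound is $O(J\ln(2J)/n)$, whatever the size of the alphabet and whatever $q$ is.

## 4 Conclusion

Recording only the counts of chosen sets improves the radius of the MLS from order $\min(1,k/n)$ to order $\min(1,r/n)$, and no further. The governing quantity is the number of binary choices that the counts can identify. It can exceed the number of constraints by a logarithmic factor.

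Our results determine orders of magnitude for independent, identically distributed samples. The best constant in front of $J\ln J/n$ remains open. Proposition 2 shows that it is asymptotically at least $1/2$.

## A Appendix

We begin with a counting lemma. Its exchange argument is the one used for sparse integer solutions by Eisenbrand and Shmonin (2006).

**Lemma 1.** *Let $1\le s\le L$, and suppose that the integer vectors $b_1,\dots,b_L$ have no dissociated sublist longer than $s$. Then the sums $\sum_l m_lb_l$, with nonnegative integers $m_l$ of total at most $L$, take at most $(eL/s)^{2s}$ values.*

*Proof.* Order coefficient vectors by their total, breaking ties lexicographically. For each value, take its first representation $m$.

Suppose the support of $m$ indexes a list that is not dissociated. Then there is a nonzero $v\in\{0,\pm1\}^L$, supported within the support of $m$, with $\sum v_lb_l=0$. Both $m+v$ and $m-v$ are nonnegative representations of the same value, and one of them precedes $m$. This is a contradiction.

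So $m$ has $h\le s$ nonzero entries. There are $\binom Lh$ choices of support, and $\binom Lh$ choices of $h$ positive entries with total at most $L$. Finally,

$$\sum_{h\le s}\binom Lh^2\le\Big(\sum_{h\le s}\binom Lh\Big)^2\le(eL/s)^{2s}.\qquad\square$$

**Proof of Proposition 1.** The upper bound follows from (11), from $\tilde p(A_j)=t_j/n$, and from $\rho_j(n)\le1$. Propositions 4 and 5, which give (11), are proved below independently of this one. We turn to the lower bound.

*Step 1: a dissociated list across the boundary of $A_j$.* Take $r$ pairs of letters with dissociated differences. Fix $u\in A_j$ and $v\notin A_j$, and define $\psi(i)\in\mathbb Z^J\times\mathbb Z^J$ by

$$\psi(i)=\begin{cases}(\phi(i)-\phi(v),\,0)&\text{if } i\in A_j,\\ (0,\,\phi(i)-\phi(u))&\text{if } i\notin A_j.\end{cases}$$

For a sample of $r$ letters, the sum of $\psi$ determines the sum of $\phi$. Indeed, the $j$-th coordinate of its first half is the number $g$ of letters in $A_j$. The sum of $\phi$ is then the sum of the two halves plus $g\phi(v)+(r-g)\phi(u)$.

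The $2r$ vectors $\psi(i)$ coming from our pairs therefore have at least $2^r$ subset sums. If $s'$ is the greatest length of a dissociated sublist, Lemma 1 gives $2^r\le(2er/s')^{2s'}$. With $y=r/s'$, this reads $y\ln2\le2\ln(2ey)$, which fails for $y\ge12.5$. Hence $s'>2r/25$.

At least half of this sublist comes from letters on the same side of $A_j$. Keep at most $n$ of them. We obtain a letter $i_0$, and letters $i_1,\dots,i_s$ on the other side of $A_j$ from $i_0$, such that the vectors $b_l=\phi(i_l)-\phi(i_0)$ are dissociated and

$$\min(r,n)/25\le s\le n.$$

*Step 2: the pmf.* Put $x=1/(3en)$. Give mass $1/(1+sx)$ to $i_0$ and mass $x/(1+sx)$ to each of $i_1,\dots,i_s$. The number $K$ of observations different from $i_0$ is a function $K(t)$ of the counts, namely $t_j$ or $n-t_j$. Consequently $|np(A_j)-t_j|=|EK-K(t)|$, where

$$EK=\frac{nsx}{1+sx}\ge\frac{s}{3e+1}. \tag{12}$$

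Let $t$ be a mode, and let $N(t)$ be the number of sequences of length $n$ in the letters $i_0,\dots,i_s$ with counts $t$. Comparing $t$ with the counts of the constant sequence $i_0,\dots,i_0$ gives $N(t)x^{K(t)}\ge1$. Since $nex=1/3$,

$$e^{K(t)}\le N(t)(ex)^{K(t)}\le\sum_m\prod_{l=1}^s\frac{3^{-m_l}}{m_l!},$$

where $m$ ranges over the nonnegative integer solutions of $\sum m_lb_l=t-n\phi(i_0)$.

Write $m=2m'+\eta$ with $\eta\in\{0,1\}^s$. Because the $b_l$ are dissociated, each $m'$ occurs with at most one $\eta$. Replacing $m$ by $2m'$ does not decrease the corresponding term. The sum is thus at most $\cosh(1/3)^s\le e^{s/18}$, so $K(t)\le s/18$. With (12),

$$|np(A_j)-t_j|\ge\Big(\frac1{3e+1}-\frac1{18}\Big)s>\frac s{20}\ge\frac{\min(r,n)}{500}.\qquad\square$$

**Proof of Proposition 2.** Given that the first count is $m$, the other $J-1$ counts are independent binomial$(m,1/2)$ variables. Each has largest point probability at most $(m+1)^{-1/2}$. So, when $t_1=m\ge1$,

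$$\frac{f_n(t)}{f_n(0)}\le\binom nm\Big(\frac\lambda n\Big)^m(m+1)^{-(J-1)/2}\le\frac{\lambda^m}{m!}\,(m+1)^{-(J-1)/2}.$$

Let $\lambda$ be as in (6). If $m\ge J^{1-\varepsilon}$, the last expression is at most

$$\exp\{\lambda-\tfrac12(1-\varepsilon)(J-1)\ln J\}.$$

If $1\le m<J^{1-\varepsilon}$, it is at most $(J\ln J)^{J^{1-\varepsilon}}2^{-(J-1)/2}$. Both bounds are below $1$ for large $J$, uniformly in $n$. This proves (6).

The count vectors obtained by one change are those with $t_1=1$. For each of them the ratio is exactly $\lambda2^{-(J-1)}$. $\square$

**Proof of Proposition 3.** Choosing one letter from each of $r$ pairs with dissociated differences produces $2^r$ distinct count vectors. Each has nonnegative entries with sum at most $wr$. With $y=r/J$,

$$2^{r}\le\binom{wr+J}{J}\le\big(e(1+wy)\big)^J.$$

Since $1+wy\le w(1+y)\le2w\,2^{y/2}$, we get $2^{y/2}\le2ew<6w$. This is the upper bound.

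For the lower bound we use Theorem 1 of Lev and Yuster (2011): as $w\to\infty$, the set $\{0,1\}^w$ has a dissociated subset of size $(1+o(1))\,w\log_2w/\log_29$. Using the standard basis for small $w$, it has one of size at least $c'w\ln(2w)$ for every $w\ge1$, with $c'>0$ absolute.

Split the $J$ coordinates into $\lfloor J/w\rfloor\ge J/(2w)$ blocks of size $w$ and at most one smaller block. Take as letters all vectors of $\{0,1\}^J$ supported in a single block, including zero, and let $\phi$ be the identity. The union of dissociated sets from the full blocks is dissociated and lies in $B$. So $r\ge\frac12c'J\ln(2w)$. Proposition 1 now gives (7). $\square$

**Proof of Proposition 4.** Let $P^t$ and $E^t$ refer to the law of the sample given $T_n=t$, which is exchangeable. Let $D(\cdot\|\cdot)$ be the Kullback-Leibler distance in natural logarithms. For $0\le h<n$,

$$P^t(X_{h+1}=i\mid X_1,\dots,X_h)=p_i\,\frac{f_{n-h-1}(t-T_h-\phi(i))}{f_{n-h}(t-T_h)}.$$

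This law depends only on $T_h$. Its expected Kullback-Leibler distance from $p$ is

$$D_h=E^t\ln\frac{f_{n-h-1}(t-T_{h+1})}{f_{n-h}(t-T_h)}\ge0.$$

By exchangeability, $X_{h+1}$ may be replaced by $X_n$ in the conditional law. Convexity of $D(\cdot\|p)$ then shows that $D_h$ is nondecreasing in $h$.

Put $\ell=\lfloor n/4\rfloor$ and $m=\lfloor n/2\rfloor$. Telescoping gives

$$\sum_{h=0}^{n-\ell-1}D_h=E^t\ln\frac{f_\ell(t-T_{n-\ell})}{f_n(t)}\le\ln\frac{F_\ell}{F_n}.$$

At least $n/4$ of these terms have $h\ge m$. Therefore

$$D_m\le\frac4n\ln\frac{F_\ell}{F_n}. \tag{13}$$

Let $\nu_h(z)=f_h(z)f_{n-h}(t-z)/F_n$ be the law of $T_h$ under $P^t$. Consider three pmfs on pairs $(z,i)$:

$$\pi(z,i)=P^t(T_m=z,\,X_{m+1}=i),\qquad\alpha(z,i)=\nu_m(z)\,p_i,\qquad\beta(z,i)=\nu_{m+1}(z+\phi(i))\,p_i.$$

We have $D(\pi\|\alpha)=D_m$. Under $P^t$, conditioning on $T_{m+1}$ is the same as conditioning on the counts of the last $n-m-1$ observations. By exchangeability, $D(\pi\|\beta)=D_{n-m-1}\le D_m$.

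The standard bound $\|\sqrt\pi-\sqrt\alpha\|_2^2\le D(\pi\|\alpha)$, its analogue for $\beta$, and the triangle inequality give

$$2\sum_ip_i(1-\kappa_i)=\|\sqrt\alpha-\sqrt\beta\|_2^2\le4D_m, \tag{14}$$

where $\kappa_i=\sum_z\sqrt{\nu_m(z)\,\nu_{m+1}(z+\phi(i))}\le1$.

We now pair the four factors in $\kappa_i$ crosswise and apply the Cauchy-Schwarz inequality:

$$\begin{aligned}F_n\kappa_i&=\sum_z\sqrt{f_m(z)\,f_{n-m-1}(t-\phi(i)-z)}\ \sqrt{f_{m+1}(z+\phi(i))\,f_{n-m}(t-z)}\\&\le\sqrt{f_{n-1}(t-\phi(i))\,f_{n+1}(t+\phi(i))}.\end{aligned}$$

Since $f_{n+1}\le F_n=f_n(t)$, formula (8) yields $p_i\kappa_i^2\le\tilde p_i$. Thus

$$p_i-\tilde p_i\le p_i(1-\kappa_i^2)\le2p_i(1-\kappa_i).$$

Summing over the letters with $p_i>\tilde p_i$ and using (14) gives $\frac12\|p-\tilde p\|_1\le4D_m$. Now (13) gives (9). $\square$

**Preparation for Proposition 5.** We first treat fixed steps with discrete Gaussian coefficients. For $\sigma\ge1$, let $\xi_\sigma$ be the integer variable with $P(\xi_\sigma=m)\propto e^{-m^2/(2\sigma)}$. We need three facts:

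$$E\xi_\sigma^2\le\sigma,\qquad P(\xi_\sigma=0)\ge e^{-2\sigma},\qquad P(|\xi_1|=1)\ge0.48. \tag{15}$$

For the first, Poisson summation shows that $\sum_me^{-(m-a)^2/(2\sigma)}$ is largest at $a=0$. Hence $Ee^{u\xi_\sigma}\le e^{\sigma u^2/2}$, and we let $u\to0$. For the second, the normalizing sum is at most $1+\sqrt{2\pi\sigma}\le e^{2\sigma}$. For the third, that sum is less than $2.51$ when $\sigma=1$.

A *system* $S$ is a finite list of pairs $(b,\sigma)$ with $b\in\mathbb Z^J$ and $\sigma\ge1$. We write $S+S'$ for concatenation, and $S^{(\tau)}$ for $S$ with every $\sigma$ multiplied by $\tau$. Let $g_S$ be the pmf of $\sum_{(b,\sigma)\in S}\xi_\sigma b$, with independent coefficients. It is symmetric about zero. Define

$$\Phi(S)=-\ln g_S(0),\qquad d_S(z)=\ln\frac{g_S(0)}{g_S(z)},\qquad\delta_S(z)=\min(1,d_S(z)),$$

where $d_S$ may be infinite. Adding one pair changes $\Phi$ by

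$$\Delta_S(b,\sigma)=\Phi(S+(b,\sigma))-\Phi(S)=-\ln Ee^{-d_S(\xi_\sigma b)}. \tag{16}$$

**Lemma 2.** *For all systems $S$ and $S'$:*

*(i) $d_S(z)>0$ for $z\ne0$, and $d_{S+S'}\le d_S$.*

*(ii) $d_{S^{(2)}}\le\frac12d_S$.*

*(iii) $0\le\Delta_{S+S'}(b,\sigma)\le\Delta_S(b,\sigma)\le2\sigma\,\delta_S(b)$, and $\Delta_S(b,1)\ge\frac14\delta_S(b)$.*

*Proof.* Let $S$ consist of the pairs $(b_l,\sigma_l)$, $1\le l\le L$. Let $\Gamma=\{\gamma\in\mathbb Z^L:\sum\gamma_lb_l=0\}$, and for $x\in\mathbb R^L$ put

$$\Theta_\tau(x)=\sum_{\gamma\in\Gamma}\exp\Big\{-\sum_l\frac{(\gamma_l+x_l)^2}{2\tau\sigma_l}\Big\}.$$

If $x$ is an integer vector and $z=\sum x_lb_l$, then $d_{S^{(\tau)}}(z)=\ln(\Theta_\tau(0)/\Theta_\tau(x))$. If $z$ has no such representation, $d_{S^{(\tau)}}(z)=\infty$.

The next identity and inequality are from Regev and Stephens-Davidowitz (2017), and we include their short derivation. The map $(\gamma,\gamma')\mapsto(\frac{\gamma+\gamma'}2,\frac{\gamma-\gamma'}2)$ is a bijection from $\Gamma^2$ onto the union of the sets $(\Gamma+c)^2$, for $c\in\frac12\Gamma/\Gamma$. By the parallelogram law,

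$$\Theta_\tau(x)\Theta_\tau(y)=\sum_c\Theta_{\tau/2}\Big(c+\frac{x+y}2\Big)\,\Theta_{\tau/2}\Big(c+\frac{x-y}2\Big). \tag{17}$$

Apply the Cauchy-Schwarz inequality, and evaluate the two sums of squares by (17) with second argument zero. This gives

$$\Theta_1(x)^2\,\Theta_1(y)^2\le\Theta_1(0)^2\,\Theta_1(x+y)\,\Theta_1(x-y). \tag{18}$$

It follows that

$$d_S(z+z')+d_S(z-z')\le2d_S(z)+2d_S(z'). \tag{19}$$

When $d_S(z)$ is finite, the sequence $m\mapsto d_S(mz)$ therefore has second differences at most $2d_S(z)$. So $d_S(mz)\le m^2d_S(z)$ for all integers $m$.

(i) If $z\neq0$ and $d_S(z)\le0$, then $g_S(mz)\ge g_S(0)>0$ for all $m$. This is impossible for a pmf. Next, symmetry, the arithmetic-geometric mean inequality and (19) give

$$g_{S+S'}(z)=\sum_{z'}g_{S'}(z')\,\frac{g_S(z+z')+g_S(z-z')}2\ge\frac{g_S(z)}{g_S(0)}\sum_{z'}g_{S'}(z')\,g_S(z').$$

The last sum is $g_{S+S'}(0)$, which proves $d_{S+S'}\le d_S$.

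(ii) For $c\in\frac12\Gamma$, periodicity gives $\Theta_1(x-c)=\Theta_1(x+c)$. So (18) implies $\Theta_1(x+c)\ge\Theta_1(x)\Theta_1(c)/\Theta_1(0)$. Using (17) twice,

$$\Theta_2(x)^2=\sum_c\Theta_1(c+x)\,\Theta_1(c)\ge\frac{\Theta_1(x)}{\Theta_1(0)}\sum_c\Theta_1(c)^2=\frac{\Theta_1(x)}{\Theta_1(0)}\,\Theta_2(0)^2.$$

Taking logarithms proves (ii).

(iii) The first two inequalities follow from (i) and (16). If $d_S(b)\le1$, Jensen's inequality and (15) give $\Delta_S(b,\sigma)\le Ed_S(\xi_\sigma b)\le\sigma d_S(b)$. Otherwise, $\Delta_S(b,\sigma)\le-\ln P(\xi_\sigma=0)\le2\sigma$. Finally,

$$\Delta_S(b,1)\ge1-Ee^{-d_S(\xi_1b)}\ge0.48\,(1-e^{-d_S(b)})\ge\tfrac14\delta_S(b).\qquad\square$$

From now on, a list of vectors is identified with the system in which every $\sigma$ equals $1$.

**Lemma 3.** *For every system $S$ and every list $V=(b_1,\dots,b_L)$ of elements of $B$,*

$$\Phi(S+V)-\Phi(S)\le12800\,r+\frac14\sum_{l=1}^L\Delta_S(b_l,1).$$

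*Proof.* Discard the zero vectors, which affect neither side. Order the others so that $\delta_l=\delta_S(b_l)>0$ is nondecreasing.

*Step 1: a greedy choice.* Start from the empty list $G_0$. Call $b_l$ a *pivot* if $d_{G_{l-1}}(b_l)>1$. In that case put $G_l=G_{l-1}+(b_l,1)$, and otherwise put $G_l=G_{l-1}$. Since $d_{(b_l,1)}(b_l)=1/2$, Lemma 2(i) shows that in both cases

$$d_{G_l}(b_l)\le1. \tag{20}$$

We claim that the number $N$ of pivots is at most $50r$. We may assume $N\ge r$. Each pivot raises $\Phi$ by at least $1/4$, and $g_{G_L}$ is largest at zero. So $g_{G_L}\le e^{-N/4}$ everywhere.

By (15) and Markov's inequality, the absolute values of the $N$ coefficients total at most $2N$ with probability at least $1/2$. Such coefficients must therefore produce at least $\frac12e^{N/4}$ different sums. Apply Lemma 1 to the pivots and their negatives, all of which lie in $B$:

$$\tfrac12e^{N/4}\le(2eN/r)^{2r}.$$

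With $y=N/r$, this implies $y/4\le\ln2+2\ln(2ey)$, which fails for $y\ge50$. The claim follows.

*Step 2: an auxiliary system.* Let $h_l$ be the largest integer with $2^{h_l}\delta_l\le64$. These integers are nonnegative and nonincreasing. Let $H$ consist of the pairs $(b_l,2^h)$, for all pivots $b_l$ and all $0\le h\le h_l$. By Lemma 2(iii),

$$\Phi(S+H)-\Phi(S)\le\sum_{\text{pivots}}\ \sum_{h=0}^{h_l}2\cdot2^h\delta_l\le256N\le12800\,r. \tag{21}$$

For every $l$, the system $H$ contains $G_l^{(2^{h_l})}$, because earlier pivots have exponents at least $h_l$. Parts (i) and (ii) of Lemma 2, with (20), give

$$d_H(b_l)\le2^{-h_l}<\delta_l/32.$$

By part (iii), $\Delta_H(b_l,1)\le\delta_l/16\le\frac14\Delta_S(b_l,1)$. Hence

$$\Phi(S+V)\le\Phi(S+H+V)\le\Phi(S+H)+\frac14\sum_l\Delta_S(b_l,1).$$

Combining this with (21) proves the lemma. $\square$

**Lemma 4.** *For a list $I$ of elements of $B$, let $I-l$ denote the list with entry $l$ removed. Then*

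$$\Lambda(I):=\sum_{l\in I}\big[\Phi(I)-\Phi(I-l)\big]\le51200\,r.$$

*Proof.* Replacing $I$ by a sublist that maximizes $\Lambda$, we may assume $\Lambda(U)\le\Lambda(I)$ for all sublists $U$. Split $I$ into $U$ and $V$ by independent fair coins. Increments of $\Phi$ do not increase as the system grows. This fact and Lemma 3 give

$$\sum_{l\in V}\big[\Phi(I)-\Phi(I-l)\big]\le\Phi(I)-\Phi(U)\le12800\,r+\frac14\sum_{l\in V}\Delta_U(b_l,1).$$

The left side has expectation $\Lambda(I)/2$. Reversing the coin of entry $l$ preserves the distribution of the split, so the last sum has expectation $E\Lambda(U)\le\Lambda(I)$. Thus $\Lambda(I)/2\le12800\,r+\Lambda(I)/4$. $\square$

**Proof of Proposition 5.** Let $b_1,b_2,\dots$ be independent copies of $b=\phi(X)-\phi(X')$, where $X$ and $X'$ are independent with pmf $p$. For $I=(b_1,\dots,b_L)$, put $Q_L=Ee^{-\Phi(I)}$, so that $Q_0=1$.

*Step 1: $Q_L$ decreases slowly.* The increments in Lemma 4 lie in $[0,2]$, where $e^x-1\le4x$. Put $R=204800\,r$. By symmetry among the entries of $I$,

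$$L(Q_{L-1}-Q_L)=E\Big[e^{-\Phi(I)}\sum_{l=1}^L\big(e^{\Phi(I)-\Phi(I-l)}-1\big)\Big]\le R\,Q_L.$$

So $Q_{L-1}\le(1+R/L)Q_L$. Multiplying these inequalities gives, for $1\le L\le L'$,

$$Q_L\le(L'/L)^RQ_{L'},\qquad Q_L\ge\binom{L+R}{R}^{-1}\ge\big(e(1+L/R)\big)^{-R}. \tag{22}$$

For $y\ge20$ we have $e(1+3y)\le2^{y/2}$. Hence

$$Q_{3n}\ge2^{-n/2}\ge2^{1-n}\qquad\text{for }n\ge20R. \tag{23}$$

*Step 2: comparison of $Q$ and $F$.* For $\theta\in[0,1]^J$, let

$$\chi(\theta)=\big|Ee^{2\pi\mathrm i\,\theta\cdot\phi(X)}\big|^2=E\cos(2\pi\,\theta\cdot b),\qquad v(\theta)=E\cos(2\pi\xi_1\,\theta\cdot b),$$

with $\xi_1$ independent of $b$. From $1-\cos mx\le m^2(1-\cos x)$ and (15),

$$0\le\chi\le v\le1-0.48(1-\chi).$$

Fourier inversion gives $Q_L=\int v^L$ and

$$F_\ell\le\int\chi^{\ell/2}\le Q_{\lfloor\ell/2\rfloor}. \tag{24}$$

Where $\chi\ge1/2$, we have $v^3\le e^{-1.44(1-\chi)}\le\chi$. Elsewhere $v^3\le0.76^3<1/2$. By Parseval's identity,

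$$Q_{3n}\le\int\chi^n+2^{-n}=\sum_zf_n(z)^2+2^{-n}\le F_n+2^{-n}.$$

With (23), this shows that

$$F_n\ge\tfrac12Q_{3n}\ge2^{-n}\qquad\text{for }n\ge20R. \tag{25}$$

*Step 3: conclusion.* If $n\ge20R$, then $3n\le30\lfloor n/8\rfloor$. By (24), (22) and (25),

$$F_{\lfloor n/4\rfloor}\le Q_{\lfloor n/8\rfloor}\le30^RQ_{3n}\le2\cdot30^RF_n.$$

If $n<20R$, then $F_n\ge F_{20R}\ge2^{-20R}$ by (25). In both cases $F_{\lfloor n/4\rfloor}\le2^{20R}F_n$. This proves (10) with $C_0=3\times10^6$. $\square$
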